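\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Sharp bounds on utility chains for profit-maximizing\\ unit-demand envy-free pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy-free pricing of $m$ items for $n$ unit-demand buyers whose utilities are continuous and strictly decreasing in price. Gupte and Zhu showed that, with unlimited supply, optimal prices are linked by chains of indifferent buyers. We determine how long these chains must be and how many price vectors they can produce. For unlimited supply without listing costs, we find the exact worst-case fraction of the optimal profit attainable with chains of any given length. Length $O(\varepsilon^{-1}\log n)$ suffices for a $1-\varepsilon$ fraction, and this order is necessary for small $\varepsilon$ and large $n$. For arbitrary supplies and costs, the chains leave at most $\binom{n+m}{m}$ candidates for the optimal prices, and this bound is attained. We compute an optimum with $\binom{n+m}{m}\operatorname{poly}(n,m)$ arithmetic operations and queries to the utilities and their inverses, and prove that this many queries are necessary up to the polynomial factor. Finally, with unlimited supply and linear utilities, the problem is weakly NP-hard even when the items lie on a line and each buyer desires two consecutive ones.

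\medskip\noindent\textbf{Keywords.} Envy-free pricing, Nonlinear utilities, Query complexity
\end{abstract}

\section{Introduction}

A seller posts prices for several items, each available in a number of copies. Every buyer takes one item that gives them the highest utility at these prices, or leaves if nothing is acceptable. The seller chooses which items to list, and at what prices, so as to maximize profit. Raising a price may send a buyer to another item or out of the market, so optimal prices are held in place by buyers who are exactly indifferent between two options. This paper is about the chains that these indifferences form.

The problem was introduced as \emph{envy-free pricing} by Guruswami et al.~\cite{GHK}, for linear utilities (valuation minus price). They proved APX-hardness and gave a logarithmic approximation. Stronger conditional inapproximability results are known when each buyer desires few items \cite{CLN,Lee}, and there are approximation schemes for a constant number of items \cite{HK}. With linear utilities, the best prices for a fixed allocation are shortest-path distances; see \cite{STM}. Chen and Deng \cite{CD} used a chain structure to solve the unit-supply case in which each buyer desires at most two items.

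For nonlinear utilities, most earlier work concerns competitive equilibria with a fixed supply. Equilibrium prices form a lattice \cite{DG}, whose extreme points are characterized by connectivity properties of the buyers' indifferences \cite{AJM,CL,MS}. Alaei, Jain and Malekian \cite{AJM} compute these points recursively, and Aziz \cite[Appendix~E]{Aziz} bounds the number of utility queries needed to find the lowest one.

Gupte and Zhu \cite{GZ} recently took up profit maximization with general utilities. Their chain theorem says that, with unlimited supply, every item sold in an optimal solution has a buyer who is indifferent between it and either leaving or another item of no larger profit margin. This is a local condition. It allows a group of items to refer only to each other, in which case it does not determine their prices, and it does not address the length of the chains. They also prove polynomial solvability when each buyer desires one item, NP-hardness with two desired items, and pseudo-polynomial solvability for a bounded number of items under integrality and rounding assumptions.

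\subsection{Our Results}

Section~\ref{sec:setup} sets up the unit-demand model with continuous, strictly decreasing utilities. Section~\ref{sec:feasible} adapts two known facts about equilibria to it. They imply that, for arbitrary supplies, every optimal price is reached by a chain that ends at the option of buying nothing.

Section~\ref{sec:optimal} contains our two sharp forms of the chain theorem. Theorem~\ref{thm:root} shows that such chains produce at most $\binom{n+m}{m}$ price vectors, and that this is best possible for all $n$ and $m$. Theorem~\ref{thm:short} gives the exact worst-case trade-off between chain length and profit, for unlimited supply without listing costs. To our knowledge this trade-off is new even for linear utilities.

Section~\ref{sec:complexity} derives the complexity results in Table~\ref{tab}. With unlimited supply, the problem is polynomially solvable if the graph of jointly desired items has no long path (Proposition~\ref{prop:poly}), and weakly NP-hard if this graph is a single path (Theorem~\ref{thm:path}). Theorem~\ref{thm:exact} gives an exact algorithm for arbitrary supplies, with an unconditional query lower bound that matches it up to a polynomial factor.

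\section{Problem Setup}\label{sec:setup}

There are $n$ buyers and $m$ items, and we write $[k]=\{1,\dots,k\}$. Item $j$ has a unit cost $c_j\ge0$, a listing cost $d_j\ge0$, and a supply of $s_j\ge1$ copies. Supply is \emph{unlimited} if $s_j\ge n$ for all $j$. Each buyer takes at most one item. Let $u_{ij}(x)$ be the utility of buyer $i$ for item $j$ at price $x$, minus the lowest utility that this buyer accepts.

\begin{assumption}[Utilities]\label{ass}
Each $u_{ij}:\R_+\to\R$ is continuous, strictly decreasing, and tends to $-\infty$.
\end{assumption}

This assumption is in force throughout. Negative utilities never affect a choice, so the limit condition can be arranged whenever $u_{ij}$ is eventually negative. The assumptions stated in \cite{GZ} ask only for weak monotonicity, but the proof of the chain theorem there also uses continuity and strictness.

An \emph{option} is an item or the symbol $0$, which stands for buying nothing. A \emph{menu} is a vector $p\in(\R_+\cup\{\infty\})^m$, and $L(p)=\{j\in[m]:p_j<\infty\}$ is its set of \emph{listed} items. We set $p_0=c_0=0$, $u_{i0}(0)=0$ and $u_{ij}(\infty)=-\infty$. The best utility and the demand set of buyer $i$ are
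\[
U_i(p)=\max_{0\le j\le m}u_{ij}(p_j),\qquad D_i(p)=\{0\le j\le m:\ u_{ij}(p_j)=U_i(p)\}.
\]

\begin{definition}[Envy-free outcome]
An \emph{outcome} is a menu $p$ together with an allocation $a:[n]\to L(p)\cup\{0\}$ that gives every listed item to at least one buyer. Its \emph{sales vector} $q$ has entries $q_j=|a^{-1}(j)|$ for $j\in[m]$. The outcome is \emph{envy-free} if $a(i)\in D_i(p)$ for every buyer $i$.
\end{definition}

\begin{definition}[Chains]
An outcome has a \emph{tight arc} $j\to k$ from an item $j$ to another option $k$ if some buyer $i$ has $a(i)=j$ and $j,k\in D_i(p)$. This buyer is a \emph{witness} of the arc. A \emph{chain} is a directed path of tight arcs ending at $0$. An envy-free outcome is \emph{rooted} if a chain starts at every listed item. Its \emph{depth} is the least $T$ such that all these chains can be chosen with at most $T$ arcs. A menu is rooted if it belongs to a rooted outcome.
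\end{definition}

These definitions ignore the supplies. A chain determines the prices on it, since an arc $j\to k$ with witness $i$ gives
\begin{equation}\label{eq:step}
p_j=u_{ij}^{-1}\bigl(u_{ik}(p_k)\bigr).
\end{equation}

\subsection*{Nomenclature}

Utilities are \emph{linear} if $u_{ij}(x)=v_{ij}-x$ for real numbers $v_{ij}$, called valuations. The \emph{margin} of an option $j$ is $p_j-c_j$. Buyer $i$ \emph{desires} item $j$ if $u_{ij}(0)>0$. The \emph{demand graph} has the items as vertices, two of them being adjacent if some buyer desires both.

\subsection*{Combinatorial formulation}

The seller's problem is
\begin{equation}\label{eq:prob}
\OPT=\max\Bigl\{\sum_{j\in L(p)}\bigl[(p_j-c_j)q_j-d_j\bigr]\ :\ (p,a)\text{ is an envy-free outcome with }q\le s\Bigr\}.
\end{equation}
This is the unit-demand model of \cite{GZ} with one product category; several categories give independent problems. As in \cite{GHK}, a buyer whose best utility is zero may be left unserved. With unlimited supply, requiring such buyers to be served does not change the optimal value, because optimal margins are nonnegative by Theorem~\ref{thm:root}.

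\section{Feasible Envy-free Prices}\label{sec:feasible}

We first fix the sales vector. The two lemmas below are versions of known properties of the highest competitive equilibrium; see \cite[Theorem~4]{AJM} and \cite{CL,MS}. The first uses the counting argument of Demange and Gale \cite{DG}, and the second plays the role of the perturbation lemma of Alkan, Demange and Gale \cite{ADG}. We prove both in the form we need.

Call an outcome \emph{admissible} if $a(i)\in D_i(p)$ whenever $a(i)\ne0$. Thus only unserved buyers may be envious.

\begin{lemma}\label{lem:compare}
If $(p,a)$ is rooted and $(p',a')$ is admissible with the same sales vector, then $p'\le p$. In particular, each sales vector has at most one rooted menu.
\end{lemma}

\begin{proof}
The two outcomes list the same set $L$. Let $S=\{j\in L:p'_j>p_j\}$. If $a'(i)=j\in S$, then for every $k\in(L\setminus S)\cup\{0\}$,
\[
u_{ij}(p_j)>u_{ij}(p'_j)\ge u_{ik}(p'_k)\ge u_{ik}(p_k).
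\]
Hence $D_i(p)\subseteq S$ and $a(i)\in S$. The sales vectors agree, so these are all the buyers that $a$ allocates to $S$. Therefore no tight arc of $(p,a)$ leaves $S$. Since $(p,a)$ is rooted, $S$ is empty.
\end{proof}

\begin{lemma}\label{lem:exist}
The sales vector of any admissible outcome is also the sales vector of a rooted outcome.
\end{lemma}

\begin{proof}
Let $q$ be the sales vector and $L$ its support. We use induction on $|L|$, over all markets. The case $L=\emptyset$ is trivial. The menus of admissible outcomes with sales $q$ form a finite union of closed subsets of $\R_+^L$. This union is bounded, as every item in $L$ must give some buyer nonnegative utility. Choose $p$ in it maximizing $\sum_{j\in L}p_j$, and let $a$ be any allocation with sales $q$ for which $(p,a)$ is admissible.

We claim that a chain starts at every item of $L$. Otherwise there is a nonempty $S\subseteq L$ that no tight arc leaves. Take $S$ minimal, so that its items can all reach each other along tight arcs. Every buyer in $B=a^{-1}(S)$ has $D_i(p)\subseteq S$. Fix $r\in S$. For $\delta\in[0,1]$, consider the auxiliary market with buyers $B$, items $S\setminus\{r\}$ and utilities
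\[
u_{ij}(x)-u_{ir}(p_r+\delta).
\]
Its option $0$ represents buying $r$ at price $p_r+\delta$. The restriction of $(p,a)$ is admissible in this market for every $\delta$, and it is rooted for $\delta=0$. By induction there is a rooted outcome $(p^\delta,a^\delta)$ with the same sales as this restriction. Lemma~\ref{lem:compare} gives $p^\delta\ge p$ on $S\setminus\{r\}$.

The prices $p^\delta$ are uniformly bounded, since a buyer $i$ of item $j$ has $u_{ij}(p^\delta_j)\ge u_{ir}(p_r+1)$. Take a sequence $\delta\downarrow0$ along which $a^\delta$ is constant and $p^\delta$ converges. The limit is admissible in the auxiliary market with $\delta=0$. By Lemma~\ref{lem:compare} it is at most $p$, and so it equals $p$ on $S\setminus\{r\}$.

Return to the original market. Price $S\setminus\{r\}$ by $p^\delta$ and $r$ at $p_r+\delta$, allocate $B$ according to $a^\delta$, and change nothing else. The sales vector is still $q$. Each buyer in $B$ gets a best item of $S$. For small $\delta$ in our sequence, this item is strictly better than every option outside $S$, by continuity. The other served buyers pay the same as before, and no price has fallen. The new outcome is thus admissible with a larger sum of prices. This contradiction proves the claim.

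Now choose $a$ with as few envious buyers as possible. Suppose an unserved buyer $i_0$ is envious, and pick an item $j_1\in D_{i_0}(p)$. Take a chain $j_1\to\dots\to j_t\to0$ with witnesses $i_1,\dots,i_t$. Give $j_h$ to $i_{h-1}$ for $h\in[t]$, and leave $i_t$ unserved. The sales are unchanged and all these buyers receive a demanded option, so fewer buyers are envious. Hence no buyer was envious, and $(p,a)$ is rooted.
\end{proof}

\section{Optimal Prices for Unit Demand}\label{sec:optimal}

\subsection{Rooted prices and their number}

\begin{theorem}\label{thm:root}
The following hold for arbitrary supplies and costs.
\begin{enumerate}
\item Problem \eqref{eq:prob} has an optimal outcome, and every optimal outcome is rooted.
\item If supply is unlimited, every tight arc $j\to k$ of an optimal outcome has $p_j-c_j\ge p_k-c_k$. In particular, all margins are nonnegative.
\item There are at most $\binom{n+m}{m}$ rooted menus. For all $n,m\ge1$, some market with linear utilities, unlimited supply and zero costs has exactly $\binom{n+m}{m}$ rooted menus, of which $\binom{n+m-1}{m}$ are optimal.
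\end{enumerate}
\end{theorem}

The first arc of each chain gives the chain equality of \cite{GZ}. Parts 1 and 2 also show that \emph{some} listed item of lowest margin has a tight arc to $0$. The statement in \cite{GZ} asserts this for every item of lowest margin, which can fail when there are ties. For example, take zero costs and two items, both valued at $1$ by two buyers and at $2$ by a third. It is optimal to price both items at $1$ and sell the second to the third buyer alone, who then has positive utility. Corollary~\ref{cor:strict} recovers the assertion for a suitable optimal outcome.

The market for part 3 is a version of the standard equal-revenue example, and the bound on its profit is the usual envelope argument \cite{Mye}. Let $E_{n,m}$ have unlimited supply, zero costs and linear utilities with
\[
v_{ij}=\frac{\alpha_j}{i},\qquad \alpha_j=\kappa_1+\dots+\kappa_j,\qquad \kappa_t=(2n^2)^t.
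\]
For $k\in[m]$ and integers $n\ge b_1\ge\dots\ge b_k\ge1$, put $b_{k+1}=0$ and $P_j(b)=\sum_{t\le j}\kappa_t/b_t$. The outcome $O(b)$ lists each $j\le k$ with $b_j>b_{j+1}$ at price $P_j(b)$, and sells it to the buyers $i$ with $b_{j+1}<i\le b_j$.

\begin{lemma}\label{lem:equal}
In $E_{n,m}$, the outcome $O(b)$ is rooted and has profit $\alpha_k$, and buyers $i<b_k$ demand only item $k$. For fixed $k$, the numbers $P_k(b)$ are distinct for distinct $b$. Moreover, $\OPT=\alpha_m$.
\end{lemma}

\begin{proof}
At price $P_j(b)$, option $j\le k$ gives buyer $i$ the utility $\sum_{t\le j}\kappa_t(1/i-1/b_t)$. The $t$-th term has the sign of $b_t-i$. Hence $O(b)$ is envy-free, and buyers $i<b_k$ demand only $k$. If $j$ is listed, buyer $b_j$ is indifferent between $j$ and the next lower listed item, or $0$ if there is none. So $O(b)$ is rooted. Its profit is $\sum_{t\le k}b_t\cdot\kappa_t/b_t=\alpha_k$.

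Let $t$ be the last index at which $b$ and $b'$ differ. The $t$-th terms of $P_k(b)$ and $P_k(b')$ differ by more than $\kappa_t/n^2$. The earlier terms differ in total by at most $\sum_{h<t}\kappa_h\le\kappa_t/n^2$. Thus $P_k(b)\ne P_k(b')$.

Finally, take any envy-free outcome, and write $A_i=\alpha_{a(i)}$, with $\alpha_0=0$, and $U_i=U_i(p)$. Buyer $i$ does not prefer the option of buyer $i+1$, so $U_i-U_{i+1}\ge A_{i+1}/(i(i+1))$. Therefore
\[
\sum_{i=1}^nU_i=nU_n+\sum_{i=1}^{n-1}i(U_i-U_{i+1})\ge\sum_{i=2}^n\frac{A_i}{i}.
\]
The profit $\sum_i(A_i/i-U_i)$ is then at most $A_1\le\alpha_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:root}}

Sales vectors are nonnegative integer vectors with sum at most $n$, and there are $\binom{n+m}{m}$ of these. Lemma~\ref{lem:compare} gives the upper bound in part 3. In $E_{n,m}$, the empty menu and the outcomes $O(b)$ give
\[
1+\sum_{k=1}^m\binom{n+k-1}{k}=\binom{n+m}{m}
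\]
distinct rooted menus. By Lemma~\ref{lem:equal}, those with $k=m$ are optimal.

By Lemmas~\ref{lem:compare} and~\ref{lem:exist}, each feasible outcome $(p,a)$ has a rooted counterpart $(p',a')$ with the same sales and $p'\ge p$. There are finitely many rooted outcomes, so an optimum exists. If $(p,a)$ is optimal then $p'=p$, because every listed item is sold. Suppose that no tight arc of $(p,a)$ leaves a nonempty set $S\subseteq L(p)$. The buyers in $a^{-1}(S)$ then demand only items of $S$. Equality of the sales vectors forces $a'$ to allocate exactly these buyers to $S$. So no tight arc of $(p,a')$ leaves $S$, a contradiction. This proves part 1.

For part 2, suppose a tight arc $j\to k$ has $p_j-c_j<p_k-c_k$. Move its witness to $k$, and delist $j$ if it becomes unsold. The outcome remains envy-free and its profit increases, a contradiction. Margins are nonnegative because every chain ends at option $0$, whose margin is zero. \qed

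\subsection{Short chains under unlimited supply}

We now ask how much profit is lost by restricting the depth. For a sequence $\pi_1\ge\dots\ge\pi_n\ge0$ and a set $R=\{r_1<\dots<r_k\}\subseteq[n]$, put $r_0=0$ and
\[
\Gamma_R(\pi)=\sum_{t=1}^k(r_t-r_{t-1})\pi_{r_t}.
\]
This is the area of a staircase with $k$ steps lying under $\pi$. Define
\[
\rho(n,T)=\min_\pi\ \max_{|R|\le T}\ \Gamma_R(\pi),
\]
where the minimum is over all such sequences with $\sum_i\pi_i=1$.

\begin{theorem}\label{thm:short}
Let $n\ge2$ and $T\ge1$.
\begin{enumerate}
\item Every market with $n$ buyers, unlimited supply and no listing costs has a rooted outcome of depth at most $T$ with profit at least $\rho(n,T)\,\OPT$.
\item The factor $\rho(n,T)$ cannot be increased, even for markets with $n$ items, linear utilities and zero costs.
\item We have $\rho(n,1)=1/H_n$, where $H_n=\sum_{i\le n}1/i$. For $T\ge2$ and $\lambda=(\ln n)/(T-1)$,
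\[
\frac{1-e^{-\lambda}}{\lambda}\ \le\ \rho(n,T)\ \le\ \frac{1-e^{-\lambda}}{\lambda}+\frac1{\ln n}.
\]
\end{enumerate}
In particular, depth $1+\lceil(\ln n)/(2\varepsilon)\rceil$ suffices in these markets for profit $(1-\varepsilon)\OPT$. If $0<\varepsilon\le1/7$ and $\ln n\ge1/\varepsilon$, some of them require depth at least $(\ln n)/(6\varepsilon)$.
\end{theorem}

With linear utilities one can simplify a menu by lowering prices onto a grid, with larger discounts on more expensive items \cite{HK}. That argument compares discounts across items, which general utilities do not allow. We instead raise prices as far as possible, subject to no buyer moving to a lower class of margins.

\begin{lemma}\label{lem:compress}
Suppose supply is unlimited. Let $(p,a)$ be envy-free and let $0<\mu_1<\dots<\mu_T$. Define the \emph{level} of $j\in L(p)\cup\{0\}$ as the number of thresholds $\mu_t$ that are at most $p_j-c_j$. Then there is an envy-free outcome $(x,a')$ in which
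\begin{enumerate}
\item only items $j\in L(p)$ of positive level are listed, at prices $x_j\ge p_j$;
\item each buyer $i$ receives an option whose level is at least that of $a(i)$;
\item each listed item has a tight arc to an option of strictly lower level.
\end{enumerate}
In particular, $(x,a')$ is rooted and has depth at most $T$.
\end{lemma}

\begin{proof}
Let $J$ be the set of items of positive level, and discard all other items. Levels stay fixed throughout the proof. Let $t_i$ be the level of $a(i)$. Choose $Z$ larger than all finite prices in $p$ and such that $u_{ij}(Z)<0$ for all buyers $i$ and items $j$. Put
\[
X=\Bigl\{x\in\prod_{j\in J}[p_j,Z]\ :\ \text{for every $i$, $D_i(x)$ contains an option of level at least }t_i\Bigr\}.
\]
This set is compact by continuity. It contains the restriction of $p$ to $J$, since buyers with $t_i>0$ still demand $a(i)$ and the others impose no condition. Choose $x\in X$ maximizing $\sum_{j\in J}x_j$. Let $a'$ give each buyer a demanded option of the highest level.

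Consider $j\in J$ with $x_j<Z$. Any small increase of $x_j$ leaves $X$, so there is a buyer $i$ whose condition fails for arbitrarily small increases. An option of $D_i(x)$ other than $j$ remains demanded after such an increase. Hence $j$ is the only option in $D_i(x)$ of level at least $t_i$, and $a'(i)=j$. Also $D_i(x)\ne\{j\}$, since a strict preference would survive a small increase. Thus $D_i(x)$ contains an option $k$ of level below $t_i$, and so below the level of $j$.

We have shown that all items priced below $Z$ are sold. Items priced at $Z$ are in no demand set, and we delist them. The result is an envy-free outcome, and the arcs $j\to k$ found above are tight in it.
\end{proof}

\begin{corollary}\label{cor:strict}
With unlimited supply and arbitrary costs, there is an optimal outcome in which every listed item starts a chain with strictly decreasing margins.
\end{corollary}

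\begin{proof}
Apply Lemma~\ref{lem:compress} to an optimal outcome, using all its distinct positive margins as thresholds. The margin earned from each buyer does not decrease, and no new item is listed, so the new outcome is optimal. If $x_j>p_j$ for a listed item $j$, its buyers would yield strictly more than before. Hence $x_j=p_j$ for all listed items, and a lower level means a lower margin.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}

\emph{Part 1.} Take an optimal outcome, and sort the margins earned from the buyers as $\pi_1\ge\dots\ge\pi_n$. They are nonnegative by Theorem~\ref{thm:root} and sum to $\OPT$. Choose $R$ with $|R|\le T$ and $\Gamma_R(\pi)\ge\rho(n,T)\OPT$. Apply Lemma~\ref{lem:compress} with the distinct positive numbers among $\pi_r$, $r\in R$, as thresholds. All margins in the resulting outcome are nonnegative. A buyer whose rank lies in $(r_{t-1},r_t]$ still yields a margin of at least $\pi_{r_t}$. The profit is therefore at least $\Gamma_R(\pi)$.

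\medskip\noindent\emph{Part 2.} Let $\pi$ attain the minimum defining $\rho(n,T)$, and put $\omega_j=\pi_{n+1-j}$ and $\omega_0=0$. For $\eta>0$, take $n$ items with zero costs and valuations
\[
v_{ij}=\omega_j+\eta ij\quad(j\le i),\qquad v_{ij}=-1\quad(j>i).
\]
Write finite prices as $p_j=\omega_j+\eta x_j$, so that $x_0=0$. Buyer $i$ can demand only options $j\le i$, and these give utility $\eta(ij-x_j)$. If $x_j=j(j+1)/2$ for all $j$, this utility is $\eta\sum_{t\le j}(i-t)$, so buyer $i$ demands item $i$. Hence $\OPT\ge\sum_j\omega_j=1$.

We claim that no envy-free outcome has a tight arc $j\to k$ and a listed item $l$ with $k<l<j$. Suppose it does. Let $i$ be the witness and let $i'\ne i$ be a buyer of $l$. Buyer $i$ weakly prefers $k$ to $l$, and buyer $i'$ weakly prefers $l$ to $k$, so
\[
i(l-k)\le x_l-x_k\le i'(l-k).
\]
Thus $i'>i\ge j$. The utility formula therefore applies to both buyers for item $j$. Comparing $l$ with $j$ gives
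\[
i'(j-l)\le x_j-x_l\le i(j-l),
\]
which contradicts $i'>i$.

It follows that a chain from the highest listed item visits all listed items. So a rooted outcome of depth at most $T$ lists at most $T$ items. In it, buyer $i$ pays at most $\omega_j+\eta n^2$, where $j$ is the largest option in $L(p)\cup\{0\}$ with $j\le i$. For $R=\{n+1-j:j\in L(p)\}$, the profit is then at most
\[
\Gamma_R(\pi)+\eta n^3\le\rho(n,T)+\eta n^3.
\]
Letting $\eta\to0$ proves part 2.

\medskip\noindent\emph{Part 3.} For $T=1$, use $\sum_i\pi_i\le H_n\max_r r\pi_r$, with equality when $\pi_i$ is proportional to $1/i$. Now let $T\ge2$. For $i\in[n]$, let $\lfloor i\rfloor_R$ be the largest element of $R\cup\{0\}$ that is at most $i$. With $\pi_{n+1}=0$, summation by parts gives
\begin{equation}\label{eq:parts}
\Gamma_R(\pi)=\sum_{i=1}^n(\pi_i-\pi_{i+1})\lfloor i\rfloor_R,\qquad \sum_{i=1}^n\pi_i=\sum_{i=1}^n(\pi_i-\pi_{i+1})\,i.
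\end{equation}
We use the familiar device of a randomly shifted geometric grid. For $\theta$ uniform in $(0,1)$, let
\[
R=\{1\}\cup\bigl\{\lceil e^{\lambda(t+\theta)}\rceil:\ t=0,\dots,T-2\bigr\}\subseteq[n].
\]
Fix $i\in[n]$, and let $y$ be the largest number of the form $e^{\lambda(t+\theta)}$, $t\in\mathbb Z$, that is at most $i$. Its index satisfies $t\le T-2$. If $t<0$ then $y<1$, and otherwise $\lceil y\rceil\in R$ and $\lceil y\rceil\le i$. In both cases $\lfloor i\rfloor_R\ge y$. Since $\ln(i/y)$ is uniform on $(0,\lambda)$, the mean of $y$ is $i(1-e^{-\lambda})/\lambda$. Taking expectations in \eqref{eq:parts} proves the lower bound.

For the upper bound take $\pi_i=1/(iH_n)$. If $|R|=k\le T$, the numbers $\ln(r_t/r_{t-1})$ for $2\le t\le k$ sum to at most $\ln n$. As $1-e^{-z}$ is increasing and concave and vanishes at zero,
\[
H_n\Gamma_R(\pi)\le1+\sum_{t=2}^k\Bigl(1-\frac{r_{t-1}}{r_t}\Bigr)\le1+(T-1)(1-e^{-\lambda}).
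\]
Dividing by $H_n\ge\ln n=(T-1)\lambda$ gives the bound.

Finally, $\psi(\lambda)=(1-e^{-\lambda})/\lambda$ is decreasing, is at least $1-\lambda/2$, and is at most $1-\lambda/3$ for $\lambda\le1$. The first estimate gives the sufficient depth. Suppose $\rho(n,T)\ge1-\varepsilon$ with $\varepsilon\le1/7$ and $\ln n\ge1/\varepsilon$. Then $T\ge2$ and $\psi(\lambda)\ge1-2\varepsilon>\psi(1)$. Hence $\lambda<1$, and so $\lambda\le6\varepsilon$. With part 2, this gives the necessary depth. \qed

\medskip
Unlimited supply cannot be dropped from part 1. Use the construction of part 2 with $\pi_i=1/n$ and one copy of each item. Then $\OPT\ge1$, while depth $T$ earns at most $T/n+\eta n^3$.

\section{Complexity Analysis}\label{sec:complexity}

An algorithm accesses general utilities by \emph{queries}. A query returns either $u_{ij}(x)$ for a given price $x$, or the price $u_{ij}^{-1}(y)$ for a given $y$, if it exists. Running time counts queries, arithmetic operations and comparisons. For linear utilities with rational data, every price computed by our exact algorithms is a signed sum of at most $2m$ valuations. Their bounds then also hold in the bit model, up to a polynomial factor in the input length. Table~\ref{tab} compares the results with those of \cite{GZ}.

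\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.33\textwidth}p{0.38\textwidth}}
\toprule
 & Gupte and Zhu \cite{GZ} & This paper\\
\midrule
Polynomial case & one desired item per buyer & paths of bounded length in the demand graph (Proposition~\ref{prop:poly})\\
\midrule
NP-hard case & two desired items per buyer & two consecutive items per buyer, weakly NP-hard (Theorem~\ref{thm:path})\\
\midrule
Exact algorithm & pseudo-polynomial for bounded $m$, under integrality and rounding assumptions & time $\binom{n+m}{m}\operatorname{poly}(n,m)$, for arbitrary supplies (Theorem~\ref{thm:exact})\\
\midrule
Query lower bound & none & $\frac13\binom{n+m-1}{m}$ (Theorem~\ref{thm:exact})\\
\bottomrule
\end{tabular}
\caption{Unit-demand envy-free pricing. Supply is unlimited unless stated otherwise.}\label{tab}
\end{table}

Let $C_T(j)$ be the set of prices of item $j$ obtained from $p_0=0$ by at most $T$ applications of \eqref{eq:step}, with arbitrary buyers and intermediate items. These sets have at most $(nm+1)^T$ elements in total. They contain all listed prices of every rooted outcome of depth at most $T$.

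\begin{proposition}\label{prop:poly}
If supply is unlimited and every path in the demand graph has at most $\ell$ vertices, then \eqref{eq:prob} is solvable in time $(n+m)^{O(\ell^2)}$.
\end{proposition}

\begin{proof}
We may assume $\ell\le m$. An optimal outcome is rooted by Theorem~\ref{thm:root}. On a shortest chain, the witness of an arc between two items does not demand option $0$, or else the chain could be shortened. The witness thus has positive utility and desires both items. So the items of the chain form a path in the demand graph, and the depth is at most $\ell$.

Let $f_i(p)$ be the largest margin of an option in $D_i(p)$, and let
\[
F(p)=\sum_{i=1}^nf_i(p)-\sum_{j\in L(p)}d_j.
\]
No envy-free outcome with menu $p$ earns more than $F(p)$. Conversely, giving each buyer a demanded option of largest margin and delisting unsold items earns at least $F(p)$. It is therefore enough to maximize $F$ over $p_j\in C_\ell(j)\cup\{\infty\}$.

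An undesired item is demanded only if its price is zero and option $0$ is also demanded. Its margin is then at most zero. Hence $f_i$ depends only on the prices of the items that $i$ desires, and these items form a clique. In a depth-first search forest of the demand graph, each clique lies on one path from a root, and such paths have at most $\ell$ vertices. Attach each nonconstant term of $F$ to the deepest item on which it depends. Working upwards, compute for each item, and each choice of prices for it and its ancestors, the best total of the terms attached to its subtree. Each table has $(n+m)^{O(\ell^2)}$ entries and is obtained by maximizing separately over the price of each child.
\end{proof}

The next theorem shows that long paths alone cause hardness. A class of graphs closed under subgraphs either has paths of bounded length or contains all paths. Hence, unless $\mathrm{P}=\mathrm{NP}$, linear unlimited-supply pricing on such a class of demand graphs is polynomially solvable if and only if the class omits some path.

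\begin{theorem}\label{thm:path}
Problem \eqref{eq:prob} is NP-hard with unlimited supply, zero costs and linear utilities given by nonnegative integers in binary, even if the demand graph is a path and every buyer desires exactly two items.
\end{theorem}

\begin{proof}
We reduce from the NP-complete \textsc{Subset Sum} problem \cite{GJ}: given positive integers $w_1,\dots,w_h$ and $0\le\sigma\le\sum_tw_t$, decide whether some subset sums to $\sigma$. We may assume $w_{\max}\le2w_{\min}$. Indeed, given $k$ numbers with sum less than $Z$, we can add $Z$ to each, append $k$ copies of $Z$, and add $kZ$ to the target. Put
\[
K=3h^2,\qquad R_t=(K+1)(h-t),\qquad \gamma_t=R_{t-1}w_t,\qquad V_t=1+\gamma_1+\dots+\gamma_t.
\]
There are items $j_0,\dots,j_h$ and two types of buyers. Unspecified valuations are zero.
\begin{enumerate}
\item For each $t\in[h]$, group $t$ has $K$ buyers with threshold $\gamma_t$ and one with threshold $\gamma_t-w_t$. A buyer in this group with threshold $\theta$ values $j_{t-1}$ at $V_{t-1}$ and $j_t$ at $V_{t-1}+\theta$.
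\item One last buyer values $j_{h-1}$ at $1$ and $j_h$ at $V_h-\sigma$, which exceeds $1$.
\end{enumerate}
The construction has polynomial size. Let $\Lambda=R_0+\sum_{t=1}^h(R_{t-1}-1)\gamma_t$. We show that $\OPT\ge\Lambda+V_h-\sigma$ if and only if some subset sums to $\sigma$.

Take any envy-free outcome, and define
\[
\bar p_t=\min\{p_{j_t},V_t\},\qquad y_t=V_t-\bar p_t\ge0,\qquad \delta_t=\bar p_t-\bar p_{t-1}.
\]
Consider a buyer in group $t$ with threshold $\theta$. Their best utility from an option other than $j_t$ is $y_{t-1}$. If $\delta_t<\theta$, then $\bar p_t<V_t$, so $\bar p_t$ is the actual price of $j_t$ and the buyer takes $j_t$. If $\delta_t>\theta$, the buyer does not take $j_t$ and pays at most $\bar p_{t-1}$. If $\delta_t=\theta$, the buyer pays at most $\bar p_t$. In every case the payment is at most $\bar p_{t-1}+\delta_t\mathbf 1[\delta_t\le\theta]$. So the groups together pay at most
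\begin{equation}\label{eq:groups}
R_0\bar p_0+\sum_{t=1}^h\delta_t\bigl(R_t+K\,\mathbf 1[\delta_t\le\gamma_t]+\mathbf 1[\delta_t\le\gamma_t-w_t]\bigr).
\end{equation}
Put $z_0=y_0$ and $z_t=y_t-y_{t-1}=\gamma_t-\delta_t$ for $t\in[h]$. Then \eqref{eq:groups} equals $\Lambda-\sum_{t=0}^hg_t$, where $g_0=R_0z_0$ and
\[
g_t=\begin{cases}
R_{t-1}(z_t-w_t),& z_t\ge w_t,\\
(R_{t-1}-1)z_t,& 0\le z_t<w_t,\\
K\gamma_t+R_tz_t,& z_t<0.
\end{cases}
\]
In all three cases $g_t-R_tz_t\ge-R_tw_t$. Also $\sum_{t=0}^hR_tz_t=(K+1)\sum_{t=0}^{h-1}y_t\ge0$. Hence, if $z_k<0$ for some $k\in[h]$,
\[
\sum_{t=0}^hg_t\ \ge\ K\gamma_k-\sum_{t=1}^hR_tw_t\ \ge\ (K+1)(Kw_{\min}-h^2w_{\max})\ >\ 0.
\]
If instead all $z_t$ are nonnegative, so are all $g_t$. Thus the groups pay at most $\Lambda$, and equality requires $z_0=0$ and $z_t\in\{0,w_t\}$ for all $t\in[h]$. The last buyer pays at most $V_h-\sigma$, and equality requires $y_h=\sigma$. Since $y_h=\sum_tz_t$, a profit of at least $\Lambda+V_h-\sigma$ yields a subset summing to $\sigma$.

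Conversely, let $z_t\in\{0,w_t\}$ sum to $\sigma$, and price $j_t$ at $V_t-z_1-\dots-z_t$. All prices are at least $1$. Give a buyer in group $t$ with threshold $\theta$ the item $j_t$ if $\delta_t\le\theta$, and $j_{t-1}$ otherwise. Give $j_h$ to the last buyer, and delist $j_0$ if it is unsold. This outcome is envy-free. The groups pay exactly \eqref{eq:groups}, which equals $\Lambda$, and the last buyer pays $V_h-\sigma$.
\end{proof}

We turn to unrestricted markets. For linear utilities, one can try every sales vector and find its highest envy-free prices from assignment problems. The following algorithm handles general utilities without any equilibrium subroutine, and spends polynomial time per rooted menu. Since $\binom{n+m-1}{m}=\frac{n}{n+m}\binom{n+m}{m}$, the two bounds match up to a polynomial factor for all $n$ and $m$.

\begin{theorem}\label{thm:exact}
\leavevmode
\begin{enumerate}
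\item For arbitrary supplies and costs, problem \eqref{eq:prob} is solvable in time $\binom{n+m}{m}\operatorname{poly}(n,m)$. This is polynomial if either $n$ or $m$ is bounded.
\item Every algorithm that returns an optimal outcome with probability at least $2/3$ makes at least $\frac13\binom{n+m-1}{m}$ queries in expectation on some market. This holds even with unlimited supply and zero costs, when all the functions $u_{ij}$ are linear except at most one, which is piecewise linear with four pieces.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} A menu $p$ is rooted if and only if there is a spanning tree on $L(p)\cup\{0\}$ whose edges are labelled by distinct buyers, each demanding both ends of their edge. Indeed, from a rooted outcome, take the first arc of a shortest chain from each item and label it by a witness. Conversely, direct such a tree towards $0$, give each labelling buyer the tail of their edge, and give the other buyers any demanded option.

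The tree condition asks for a common independent set of size $|L(p)|$ in a graphic matroid and a partition matroid, both on the set of labelled edges. A largest common independent set of two matroids can be found in polynomial time by Edmonds' algorithm \cite{Sch}. So we can test whether a menu is rooted in polynomial time.

We generate the rooted menus in order of the number of listed items, starting from the empty menu. For each rooted menu $p$, each unlisted item $j$, and each buyer $i$ with $u_{ij}(0)\ge U_i(p)$, form a new menu by listing $j$ at the price
\[
u_{ij}^{-1}(U_i(p)).
\]
Keep the new menus that are rooted, and remove duplicates by sorting.

To see that nothing is missed, let $p'$ be a nonempty rooted menu and take a leaf $j\ne0$ of its labelled tree. Let $p$ be obtained by delisting $j$. The remaining tree shows that $p$ is rooted. The buyer $i$ labelling the edge at $j$ still demands its other end, so $U_i(p)=U_i(p')=u_{ij}(p'_j)$. Hence $p'$ is generated from $p$. By Theorem~\ref{thm:root} at most $\binom{n+m}{m}$ menus are kept, and each produces at most $nm$ new ones.

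For each rooted menu, find a most profitable allocation of buyers to demanded options with $1\le q_j\le s_j$ for all listed $j$, if one exists. This is a minimum-cost flow problem, solvable in strongly polynomial time \cite{Sch}. By Theorem~\ref{thm:root}, the best outcome found is optimal.

\medskip\noindent\emph{Part 2.} In $E_{n,m}$, consider the $\binom{n+m-1}{m}$ sequences $b$ of length $m$. By Lemma~\ref{lem:equal}, for small $\eta>0$ the intervals $I_b=[P_m(b)-\eta,P_m(b)+\eta]$ are pairwise disjoint and lie in $(0,\infty)$. Let $E^b$ be the market obtained by adding
\[
\tfrac12\max\{0,\ \eta-|x-P_m(b)|\}
\]
to the utility of buyer $b_m$ for item $m$ at price $x$. The new function has four linear pieces and satisfies Assumption~\ref{ass}.

In $E^b$, take the outcome $O(b)$ and raise the price of item $m$ by $\eta/3$. Buyer $b_m$ then has the same utility for every option as under $O(b)$ in $E_{n,m}$. Buyers $i<b_m$ strictly preferred item $m$, and they still do if $\eta$ is small enough. No other buyer holds item $m$. The outcome is therefore envy-free, and its profit exceeds $\alpha_m$. As the optimal profit in $E_{n,m}$ is $\alpha_m$, no outcome is optimal in both markets.

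Run the algorithm on $E_{n,m}$. Say that a query \emph{touches} $b$ if the price it submits or receives lies in $I_b$. Each query touches at most one $b$, and a query that does not touch $b$ has the same answer in $E^b$. Run the algorithm on $E^b$ with the same random choices. With probability at least $1/3$ both runs are correct. Their outputs then differ, so the first run must have touched $b$. Summing over $b$, the expected number of queries on $E_{n,m}$ is at least $\frac13\binom{n+m-1}{m}$.
\end{proof}

For $m=n$, exact optimization thus takes $4^n$ queries up to polynomial factors. Short chains show that far fewer queries suffice for near-optimal prices.

\begin{corollary}
Suppose supply is unlimited, there are no listing costs, and $n\ge2$. For $\varepsilon\in(0,1)$, an envy-free outcome with profit at least $(1-\varepsilon)\OPT$ can be found with $(n+m)^{O(\varepsilon^{-1}\log n)}$ queries, if the other computation is unrestricted.
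\end{corollary}

\begin{proof}
Let $T=1+\lceil(\ln n)/(2\varepsilon)\rceil$. Compute the sets $C_T(j)$ and evaluate every $u_{ij}$ on $C_T(j)$. With no further queries, search all envy-free outcomes whose listed prices lie in these sets. By Theorem~\ref{thm:short}, one of them earns at least $(1-\varepsilon)\OPT$.
\end{proof}

We do not know whether polynomially many queries suffice for fixed $\varepsilon$.

\end{document}
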